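# Tight Error Bounds for Fixed-Width Integer Quantization of High-Dimensional Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Vector search systems often store a $D$-dimensional vector as $D$ integers of $B$ bits and estimate inner products directly from these integers. The extended RaBitQ of Gao et al. has this form and is stated to achieve the asymptotically optimal trade-off among space, error and failure probability $\delta$. In this paper, we determine the best error of the whole format up to an absolute constant, for $B\le D$ and $2\le\ln(1/\delta)\le D$. Our lower bound allows any linear decoder, any encoder, a real scale per vector, and a correction of up to $D$ bits from a fixed $r$-dimensional subspace. A new unbiased quantizer matches it with $r$ correction bits.

For $r=0$, the result shows that no transform or encoder improves the extended RaBitQ by more than a constant factor. It also shows that the method's optimality theorem is false as stated. At $\delta=e^{-D}$ and a small constant error, the theorem promises $B=O(1)$, whereas every such quantizer needs $B>\frac12\log_2D$. Removing this loss requires a correction of dimension $\Omega(D)$, and one extra bit per dimension suffices.

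## 1 Introduction

*Approximate nearest neighbor (ANN) search* over embeddings is often limited by main memory, so systems keep short *quantization codes* in place of raw vectors. One format is especially convenient. It stores a $B$-bit integer for each of the $D$ dimensions, together with a scale. The query is transformed once, and each estimate is then a single inner product with the stored integers. No table lookup or decompression is needed.

Gao et al. [9] proposed the *extended RaBitQ* in this format. Their Theorem 3.2 states that, whenever $\epsilon^{-2}\log(1/\delta)>D$, the method estimates the inner product of unit vectors with error $\epsilon$ and failure probability $\delta$ using

$$B=\Theta\left(\log\frac{\log(1/\delta)}{D\epsilon^2}\right)\tag{1}$$

bits per dimension. This is the optimal order for unrestricted codes, found by Alon and Klartag [2] with variable-length integers. A recent note [10] restates the guarantee for the range $\log(1/\delta)\le D$, and later work uses it as a baseline [3]. Gao et al. also give the empirical formula $\epsilon<5.75\cdot2^{-B}/\sqrt D$ for $\delta=10^{-3}$. These statements suggest that the convenient format costs nothing.

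We show that the format has a cost, and we determine its order. The source of the cost is that one scale controls both the range and the resolution of the integers. The difficulty is to prove this for every method in the format. A designer may replace the rotation by an ill-conditioned matrix, search all codewords and scales, store an offset, or pad the vector with a few coordinates. Our model admits all of these choices, and a parameter $r$ counts the extra coordinates.

Our contributions are the following. Write $k=\ln(1/\delta)$, and assume $2\le k\le D$ and $B\le D$.

1. We prove a lower bound for all linearly decoded integer quantizers, for every $0\le r<D$. We match it up to an absolute constant with an unbiased quantizer that stores $BD+r$ bits and one scale (Theorem 3.5).

2. For $r=0$, the optimal error is
$$\Theta\left(\sqrt{k/D}\cdot\min\left\{2^{-B}\sqrt B+\sqrt{k/D},\ \ 2^{-B}\sqrt{k+\ln D}\right\}\right),\tag{2}$$
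and the extended RaBitQ attains it. Consequently, (1) fails for suitable $\epsilon$ when $k=D^{1-o(1)}$. The number of bits in (1) does suffice when $k\le D^{1-\Omega(1)}$.

3. Even at constant $\delta$, the error (2) exceeds $2^{-B}/\sqrt D$ by a factor of order $\sqrt{\min\{B,\ln D\}}$. We show that $r=\Omega(D)$ is necessary and sufficient for error $O(2^{-B}\sqrt{k/D})$ throughout the parameter range.

Section 2 defines the model. Section 3 presents the two bounds, and Section 4 applies them to the extended RaBitQ. Section 5 reviews related work and Section 6 concludes. The main proofs are in the appendix.

## 2 Preliminaries

### 2.1 Integer Quantizers

Throughout, $D\ge3$, $B\ge1$ and $0\le r<D$ are integers, $N=2^B$, and $\delta=e^{-k}$ with $2\le k\le D$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The letters $c$ and $C$, with or without decorations, denote positive absolute constants. The grid of shifted and scaled $B$-bit integers is

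$$\mathcal Y=\left\{\frac{2u+1}{N}-1\ \Big|\ u=0,\dots,N-1\right\}^D\subset[-1,1]^D.$$

Let $\mathrm{Round}(x)$ be a nearest point of $\mathcal Y$ to $x$. For $x\in[-1,1]^D$ we have $\|x-\mathrm{Round}(x)\|\le\sqrt D/N$.

**Definition 2.1.** A *$(B,r)$-integer quantizer* works as follows.

- Independently of the input, it samples from any distribution a matrix $A\in\mathbb R^{D\times D}$ and a set $\mathcal W\subset\mathbb R^D$ of *corrections*. The set has at most $2^D$ elements and spans at most $r$ dimensions.
- An arbitrary, possibly randomized, encoder maps a unit data vector $o$ to $(s,y,w)\in\mathbb R\times\mathcal Y\times\mathcal W$.
- For a unit query vector $q$, the estimate of $\langle o,q\rangle$ is $s\langle Ay+w,q\rangle$.

Its *error* $\epsilon_\delta$ is the least $\epsilon$ such that, for every pair $o,q$, the estimate is within $\epsilon$ of $\langle o,q\rangle$ with probability at least $1-\delta$.

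We call the vectors $s(Ay+w)$ *codewords*. Symmetric uniform quantization after any invertible linear transform has $r=0$. A per-vector offset, as in LVQ [1], gives $r=1$ if its ratio to the scale takes at most $2^D$ values. Padding to $D+r$ integers is covered when $rB\le D$, because the contribution of the last $r$ integers forms $\mathcal W$.

### 2.2 The Extended RaBitQ

The extended RaBitQ [9] samples a uniformly random orthogonal matrix $P$. It finds the $y\in\mathcal Y$ with the largest cosine to $P^{-1}o$ and returns $\langle Py,q\rangle/\langle Py,o\rangle$. It is therefore a $(B,0)$-integer quantizer with $A=P$ and $\mathcal W=\{0\}$.

## 3 The Error of Integer Quantizers

### 3.1 Motivations and Overview

Scale the rotated data vector to have norm $\sqrt D$, so that its coordinates are nearly standard Gaussian. Two effects force the grid to have a large range. First, many coordinates are moderately large, and clipping them adds error. Second, with probability $e^{-O(k)}$, one coordinate is as large as $\sqrt k$. Clipping it leaves a relative error of order $\sqrt{k/D}$, while covering it makes the step coarse for all other coordinates.

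A correction can absorb part of both effects. We will show that what remains is measured by

$$\lambda=\ln\frac{eD}{r+1},\qquad \omega=\min\left\{1,\sqrt{\frac{\lambda}{r+1}}\right\},$$

and that the relative reconstruction error has order

$$\eta=\min\left\{2^{-B}\sqrt B+\sqrt{k/D},\ \ 2^{-B}\left(\sqrt\lambda+\omega\sqrt k\right)\right\}.\tag{3}$$

The first expression corresponds to clipping the large coordinates, and the second to covering them.

### 3.2 Handling an Arbitrary Decoder

For a general $A$ there are no preferred coordinates, so we work with singular values. Fix a subspace $H$ of dimension $D-r$ orthogonal to $\mathcal W$. Let $M=\Pi_HA$, where $\Pi_H$ is the orthogonal projection onto $H$. This projection removes the correction. Let $\sigma_1\le\dots\le\sigma_D$ be the singular values of $M$, in *increasing* order.

The first lemma says that large singular values leave few codewords near the data.

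**Lemma 3.1.** Let $1\le L\le N$ and $0\le t<\infty$. If $1+t\sigma_j\ge Lj/D$ for all $j$, then at most $(23N/L)^D$ points $y\in\mathcal Y$ satisfy $t\|My\|\le2\sqrt D$.

The second says that small singular values yield a subspace in which the decoder is short and has only $r$ more columns than dimensions.

**Lemma 3.2.** Let $j\le D$ satisfy $m:=\lfloor j/4\rfloor>r$. There are a set $S$ of $m$ indices and a subspace $V\subseteq H$ of dimension $m-r$ such that the columns of $\Pi_VA$ outside $S$ vanish and $\|\Pi_VA\|\le2\sigma_j\sqrt{D/j}$.

The third says that such a decoder cannot reach a typical vector, even with real coefficients in $[-1,1]$.

**Lemma 3.3.** Let $Q\in\mathbb R^{(m-r)\times m}$ have columns of norm at most $\kappa>0$. Let $g$ be standard Gaussian in $\mathbb R^{m-r}$, and let $p=\mathbb P\{|g_1|>\kappa\}$. Then

$$\mathbb P\left\{\mathrm{dist}\big(g,Q[-1,1]^m\big)^2\le p^3m/32\right\}\le(4/p)^r e^{-pm/4}.$$

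The proofs are in Appendix B. To combine the lemmas, we let $t$ be the smallest scale at which Lemma 3.1 applies. Codewords with a larger scale are too few. Codewords with a smaller scale have too little range in one common subspace $V$. This covers every scale that the encoder might choose.

### 3.3 Quantizing with Correction Bits

For the upper bound, we use $r$ bits to move the large coordinates back into the range of the grid.

**Lemma 3.4.** There is a matrix $G\in\mathbb R^{D\times r}$ with the following property. For every $v$ with $\|v\|\le c_0/\omega$, one can compute $b\in\{0,1\}^r$ with $\|v-Gb\|_\infty\le1/2$ in $O(D(r+1))$ real operations.

The proof is in Appendix D. It shows that a suitably scaled Gaussian matrix has this property with probability at least $0.99$. We fix one matrix that has it. The only randomness of the quantizer is then a uniformly random orthogonal matrix $P$.

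> **Algorithm 1: Quantize.** The input is $x=\sqrt D\,P^{-1}o$.
>
> 1. Set $z_0=\mathrm{sign}(x)/N$, with $\mathrm{sign}(0)=1$.
> 2. Set $z_1=\mathrm{Round}\big(x/(2\sqrt B)\big)$.
> 3. Let $v$ be $x$ minus its nearest point in $[-\sqrt{2\lambda},\sqrt{2\lambda}]^D$. Set $\rho=\max\{2\sqrt{2\lambda},\ \omega\|v\|/c_0\}$.
> 4. Compute $b$ for $v/\rho$ by Lemma 3.4. Set $z_2=\mathrm{Round}(x/\rho-Gb)+Gb$.
> 5. Among $z_0,z_1,z_2$, choose the vector $z=y+Gb$ with the largest cosine to $x$, taking $b=0$ for $z_0$ and $z_1$. Return $y$, $b$ and $s=\sqrt D/\langle z,x\rangle$.

For a query we compute $q'=P^{-1}q$ and $G^\top q'$ once. The estimate is

$$s\left(\langle y,q'\rangle+\langle b,G^\top q'\rangle\right).$$

It takes one integer inner product and one binary inner product. This is a $(B,r)$-integer quantizer with $A=P$ and $\mathcal W=PG\{0,1\}^r$.

### 3.4 Summary and Theoretical Analysis

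The two arguments give matching bounds.

**Theorem 3.5.** There are absolute constants $0<c\le1\le C$ such that the following hold for $D\ge3$, $0\le r<D$ and $2\le k\le D$, with $\eta$ as in (3).

(a) For $1\le B\le D$, every $(B,r)$-integer quantizer has $\epsilon_\delta\ge c\,\eta\sqrt{k/D}$.

(b) For every $B\ge1$, Algorithm 1 gives an unbiased estimate with $\epsilon_\delta\le C\,\eta\sqrt{k/D}$. For $r=0$, the extended RaBitQ satisfies the same bound.

Part (a) is proved in Appendix C and part (b) in Appendix E. The hard inputs in (a) are independent uniform unit vectors, so knowing the input distribution does not help. Algorithm 1 does not depend on $\delta$, so one code is optimal up to a constant at all of these failure probabilities.

## 4 Applying the Bounds to the Extended RaBitQ

### 4.1 The Error without Corrections

For $r=0$ we have $\lambda=\ln(eD)$ and $\omega=1$, which gives the following.

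**Corollary 4.1.** For $B\le D$, the error of the extended RaBitQ is given by (2). No $(B,0)$-integer quantizer is better by more than an absolute constant factor.

At $\delta=10^{-3}$, the error is $\Theta\big(2^{-B}\sqrt{\min\{B,\ln D\}/D}\big)$. Hence no constant makes the empirical formula of [9] valid for all $B$ and $D$. The extra factor grows slowly, so this is compatible with a good fit on a bounded range of $B$.

Formula (2) also has a plateau. While $2^{-B}\sqrt B\le\sqrt{k/D}$ and $2^B\le\sqrt D$, the error stays at $\Theta(k/D)$. All the bits added within this range together gain only a constant factor.

### 4.2 The Range of Asymptotic Optimality

**Corollary 4.2.** If a $(B,r)$-integer quantizer has $\epsilon_\delta<ck/D$, then $B>\frac12\log_2\frac D{r+1}$.

*Proof.* We may assume $B\le D$. Theorem 3.5(a) gives $\eta<\sqrt{k/D}$, so the second expression in (3) is below $\sqrt{k/D}$. Therefore $4^B>\omega^2D\ge D/(r+1)$. ∎

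Take $r=0$ and $\epsilon=ck/(2D)$. Then $k/(D\epsilon^2)=4D/(c^2k)>1$, so Theorem 3.2 of [9] applies and promises $B=O(1+\log(D/k))$. This is $O(1)$ for $k=D$, and it is $o(\log D)$ whenever $k=D^{1-o(1)}$. Corollary 4.2 requires $B>\frac12\log_2D$. The theorem is therefore false as stated, also within the range given in [10].

The gap is in the last step of its proof. That step discards the logarithm of the clipping level. This term includes $\log\log(1/\delta)$, which (1) need not dominate.

The number of bits in (1) does suffice when $k\le D^{1-\gamma}$ for a fixed $\gamma>0$. To see this, let $R=k/(D\epsilon^2)\ge2$. By Theorem 3.5(b), we need $C\eta\le R^{-1/2}$. If $R\le D/(4C^2k)$, the first expression in (3) achieves this with $B=O(\log R)$. Otherwise $R>D^\gamma/(4C^2)$, and the second achieves it with $B=O(\log R+\log D)=O(\gamma^{-1}\log R)$.

### 4.3 The Cost of Removing the Loss

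**Corollary 4.3.** If $r+1\ge\gamma D$ for some $\gamma\in(0,1]$, Algorithm 1 has $\epsilon_\delta=O_\gamma(2^{-B}\sqrt{k/D})$. Conversely, let $\ln(eD)\le B\le D$. If a $(B,r)$-integer quantizer has $\epsilon_\delta\le K2^{-B}\sqrt{k/D}$ for even one $k\in[2,D]$, then $r+1\ge De^{-K^2/c^2}$.

*Proof.* In the first case, $\lambda\le\ln(e/\gamma)$ and $\omega\sqrt k\le\sqrt{\lambda/\gamma}$. In the second, $B\ge\lambda$ gives $\eta\ge2^{-B}\sqrt\lambda$, so $c\sqrt\lambda\le K$. ∎

## 5 Related Work

**Quantization after Rotation.** DRIVE [20], EDEN [21], RaBitQ [11] and TurboQuant [25] quantize the coordinates of a randomly rotated vector. Our unbiased scale and its analysis come from [20, 11], and our clipping estimate follows [9]. Ann et al. [3] prove bounds of the form (1) for EDEN and TurboQuant in a low-accuracy regime. Wei et al. [23] study the time needed to find the best scale. Methods with non-uniform levels [21, 25], or with separately stored large coordinates [6], fall outside Definition 2.1.

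**Lower Bounds.** The bound of Alon and Klartag [2] applies to all codes, so it does not detect the cost of a format. The closest format-specific results concern a fixed orthonormal basis. Hui and Neuhoff [13] analyze optimal uniform scalar quantizers, and their Gaussian case gives the factor $\sqrt B$ in one dimension. Zadeh and Constantinides [24] show that a product code with a fixed alphabet size has worst-case angular error tending to $\pi/2$ as the dimension grows. Theorem 3.5 treats uniform levels under arbitrary matrices, per-vector scales and corrections, and it is tight jointly in $B$, $D$, $r$ and $\delta$. Its proof uses restricted invertibility [7, 18] and the Garnaev–Gluskin bound [12].

**Reducing the Dynamic Range.** That a few extra dimensions can reduce the largest coordinate goes back to Kashin [14] and to Garnaev and Gluskin [12]. Our $\omega$ is the order of their width. Lyubarskii and Vershynin [15] applied the idea to quantization with redundant frames (see also [17]), and tone reservation [19] uses it in communications. Lemma 3.4 attains this width with binary coefficients. Its proof adapts one-bit compressed sensing [16] and its multi-stage version [5].

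## 6 Conclusion

We determined, up to an absolute constant, the best error of linearly decoded $B$-bit integers with an $r$-dimensional correction, for $B\le D$ and $2\le\ln(1/\delta)\le D$. The extended RaBitQ is optimal in this sense when $r=0$. That format does not meet the Alon–Klartag bound at very small failure probabilities, and one extra bit per dimension closes the gap.

Three directions remain. (1) We have not optimized the constants or run experiments, so the practical value of correction bits is open. (2) The matrix $G$ is obtained by sampling, and an explicit construction would be useful. (3) The lower bound assumes that the estimate is linear in the query, and we do not know how much nonlinear query preprocessing can gain.

# Appendix

## A Tools

We first state two published results and collect some facts about the sphere.

**Lemma A.1** (Restricted invertibility [18]). For every nonzero $F\in\mathbb R^{D\times D}$ and $0<\gamma<1$, there is a set $S$ of at least $\lfloor\gamma^2\|F\|_{\rm Frob}^2/\|F\|^2\rfloor$ indices such that $\|Fv\|\ge(1-\gamma)\|F\|_{\rm Frob}\|v\|/\sqrt D$ for all $v$ supported on $S$.

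**Lemma A.2** (Garnaev–Gluskin [12]; see [8, Theorem 1.1]). For $1\le n<m$, every subspace of $\mathbb R^m$ of codimension at most $n$ contains a vector $v\ne0$ with $\|v\|\ge c_G\min\{1,\sqrt{\ln(em/n)/n}\}\,\|v\|_1$.

**Lemma A.3.** Let $x$ be uniform on the sphere of radius $\sqrt D$ in $\mathbb R^D$, and let $u$ be a unit vector.

(i) $\mathbb P\{|\langle x,u\rangle|>\tau\}\le2e^{-\tau^2/2}$ for $\tau\ge0$. This also holds for $D=2$.

(ii) For every 1-Lipschitz $f$, $\mathbb P\{f(x)>\mathbb Ef(x)+\tau\}\le2e^{-c'\tau^2}$.

(iii) There is an absolute $a\in(0,1)$ such that $\mathbb P\{|\langle x,u\rangle|\ge a\sqrt k\}\ge e^{-k/4}$ for $2\le k\le D$.

(iv) For $0<\beta\le1$, $\mathbb P\{\mathrm{dist}(x,\mathbb Ru)\le\beta\sqrt D\}\le\beta^{D-1}$.

(v) $\mathbb P\{\|x\|_1\le e^{-3}D\}\le e^{-2D}$.

*Proof.* Parts (i) and (ii) are [4, Lemma 2.2] and [22, Theorem 5.1.4].

The variable $T=|\langle x,u\rangle|/\sqrt D$ has density $f_0(1-z^2)^{(D-3)/2}$ on $[0,1]$, where $c''\sqrt D\le f_0\le\sqrt D$. For (iii), put $\tau=a\sqrt{k/D}$ with $a\le1/4$. If $a\sqrt k\le1/5$, then $\mathbb P\{T\ge\tau\}\ge4/5\ge e^{-k/4}$. Otherwise, integrating over $[\tau,2\tau]$ gives $\mathbb P\{T\ge\tau\}\ge(c''/5)e^{-4a^2k}$. In this case $k>1/(25a^2)$, so the bound exceeds $e^{-k/4}$ when $a$ is small enough.

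For (iv), the density of $1-T^2$ is proportional to $z^{(D-3)/2}(1-z)^{-1/2}$. Substituting $z=\beta^2z'$ shows that its integral over $[0,\beta^2]$ is at most $\beta^{D-1}$ times its integral over $[0,1]$.

For (v), the segments from the origin to the points of the event lie in the $\ell_1$-ball of radius $e^{-3}D$. That ball has volume $(2e^{-3}D)^D/D!\le(2e^{-2})^D$. The Euclidean ball of radius $\sqrt D$ contains $[-1,1]^D$, so it has volume at least $2^D$. The probability is at most the ratio of these volumes. ∎

## B The Proofs of Lemmas 3.1–3.3

*Proof of Lemma 3.1.* Let $T$ be the symmetric matrix with the eigenvectors of $M^\top M$ and the eigenvalues $\min\{N,1+t\sigma_j\}$. The $j$-th eigenvalue is at least $Lj/D$, so

$$\det T\ge L^DD!/D^D\ge(L/e)^D.$$

If $y\in\mathcal Y$ has $t\|My\|\le2\sqrt D$ and $h\in[-1/N,1/N]^D$, then

$$\|T(y+h)\|\le\|y\|+t\|My\|+N\|h\|\le4\sqrt D.$$

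The cubes $y+[-1/N,1/N]^D$ have disjoint interiors, and the ball of radius $4\sqrt D$ has volume at most $(4\sqrt{2\pi e})^D$. Hence the number of such $y$ is at most

$$\frac{(4\sqrt{2\pi e})^D}{(2/N)^D(L/e)^D}\le(23N/L)^D.\qquad∎$$

*Proof of Lemma 3.2.* Let $F$ be the orthogonal projection onto the span of the right singular vectors for $\sigma_1,\dots,\sigma_j$. Then $\|F\|=1$, $\|F\|_{\rm Frob}^2=j$ and $\|FM^\top\|=\sigma_j$. Apply Lemma A.1 with $\gamma=1/2$, and pass to a subset if necessary. We obtain a set $S$ of size $m$ such that $\|v\|\le2\sqrt{D/j}\,\|Fv\|$ for all $v$ supported on $S$.

Requiring $A^\top u$ to vanish outside $S$ imposes $D-m$ linear conditions on $u\in H$. The solutions therefore contain a subspace $V$ of dimension $m-r$, and the columns of $\Pi_VA$ outside $S$ vanish. For $u\in V$ we have $A^\top u=M^\top u$, so

$$\|A^\top u\|\le2\sqrt{D/j}\,\|FM^\top u\|\le2\sigma_j\sqrt{D/j}\,\|u\|.\qquad∎$$

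*Proof of Lemma 3.3.* We split according to the face that contains the nearest point, as in the classical Steiner formula. Let $z$ be the nearest point of $Q[-1,1]^m$ to $g$, and let $d=\|g-z\|$. Write $z=Qy$ with $y\in[-1,1]^m$, choosing $y$ so that $I=\{i:|y_i|<1\}$ is as small as possible.

The columns $Q_i$ with $i\in I$ are linearly independent. Otherwise we could move $y$ along a dependency until another coordinate reached $\pm1$. By optimality of $z$, the vector $g-z$ is orthogonal to their span $E$. With $h=\sum_{i\notin I}y_iQ_i$, this gives

$$\Pi_E(g-h)\in Q_I[-1,1]^I,\qquad d=\|\Pi_{E^\perp}(g-h)\|.\tag{4}$$

Now fix a set $I$ of independent columns and the signs $(y_i)_{i\notin I}$. This fixes $E$ and $h$, and the Gaussian vectors $\Pi_Eg$ and $\Pi_{E^\perp}g$ are independent.

In the Gram–Schmidt basis of $E$, the matrix $Q_I$ is triangular, with diagonal entries of magnitude at most $\kappa$. Expose the coordinates of $\Pi_Eg$ from last to first. For the inclusion in (4) to hold, each must fall in an interval of length at most $2\kappa$ determined by those already exposed. So the inclusion has probability at most $(1-p)^{|I|}$.

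Put $\mu=16/p^2$. Bounding the Gaussian density by its maximum gives

$$\mathbb E\,e^{-\mu\|\Pi_{E^\perp}(g-h)\|^2/2}\le\mu^{-(m-r-|I|)/2}.$$

Summing over $I$ and the signs yields

$$\mathbb E\,e^{-\mu d^2/2}\le\mu^{r/2}\sum_{I}(1-p)^{|I|}\left(\frac2{\sqrt\mu}\right)^{m-|I|}\le(4/p)^r(1-p/2)^m\le(4/p)^re^{-pm/2}.$$

If $d^2\le p^3m/32$, then $e^{-\mu d^2/2}\ge e^{-pm/4}$. Markov's inequality completes the proof. ∎

## C The Proof of Theorem 3.5(a)

**Parameters.** Define

$$L_1=\sqrt{\min\{B,\lambda\}},\qquad L_2=\min\left\{N\sqrt{k/D},\ \omega\sqrt k\right\},\qquad L_*=\max\{L_1,L_2\}.$$

Recall that $D/(r+1)=e^{\lambda-1}\ge\lambda\ge1$. Hence $e^{\lambda-1}\le\omega^2D\le e^{2(\lambda-1)}$. We claim that

$$\eta\le3L_*/N,\qquad L_*\le N,\qquad L_*\le D/(r+1).\tag{5}$$

The last two inequalities follow from the definitions, $k\le D$, and the bounds just stated. For the first, there are two cases.

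- If $N\ge\omega\sqrt D$, then $L_2=\omega\sqrt k$ and $4^B\ge e^{\lambda-1}$, so $\lambda\le3B$. The second expression in (3) is at most $(\sqrt3L_1+L_2)/N$.
- Otherwise $L_2=N\sqrt{k/D}$ and $4^B\le e^{2\lambda}$, so $B\le2\lambda$. The first expression in (3) is at most $(\sqrt2L_1+L_2)/N$.

Set

$$c_1=\min\{1/16,\ a/4,\ ac_G/12\},\qquad c_2=10^{-4},\qquad L=\max\{1,c_1L_*\},\qquad\beta=c_2L/N.$$

Fix any $A$ and $\mathcal W$, and let $x$ be uniform on the sphere of radius $\sqrt D$. Say that a codeword *covers* $x$ if it is within $\beta\sqrt D$ of $x$. We will prove

$$\mathbb P\{\text{no codeword covers }x\}\ge\tfrac12e^{-k/4}.\tag{6}$$

Let $t$ be the least nonnegative number with $1+t\sigma_j\ge Lj/D$ for all $j$, and let $t=\infty$ if there is none. Call the codeword $s(Ay+w)$ *wide* if $|s|\ge t$ and *narrow* if $|s|<t$.

**Wide codewords.** These exist only if $t<\infty$. A codeword that covers $x$ has norm at most $2\sqrt D$, and its projection onto $H$ is $sMy$. If it is wide, then $t\|My\|\le2\sqrt D$. By Lemma 3.1 and $|\mathcal W|\le2^D$, all such codewords lie on at most $(46N/L)^D$ fixed lines through the origin. Therefore

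$$\mathbb P\{\text{a wide codeword covers }x\}\le(46N/L)^D\beta^{D-1}\le92^Dc_2^{D-1}\le e^{-D}\le\tfrac12e^{-k/4}.$$

The first step is Lemma A.3(iv). The second uses $N/L\le2^D$, which holds because $B\le D$. The last two use $D\ge3$ and $k\le D$.

To prove (6), it now suffices to show

$$\mathbb P\{\text{no narrow codeword covers }x\}\ge e^{-k/4}.\tag{7}$$

**Narrow codewords.** If $L=1$, then $t=0$ and there are none. So assume $L=c_1L_*>1$. Then $t$ is the maximum of $(Lj/D-1)/\sigma_j$ over the indices $j>D/L$, where division by zero gives $\infty$. Fix a maximizing $j$. By (5), $j>16(r+1)$, so $m=\lfloor j/4\rfloor$ satisfies

$$m\ge j/8,\qquad m>2(r+1),\qquad m>D/(8L).$$

Take $S$ and $V$ from Lemma 3.2, and identify $V$ with $\mathbb R^{m-r}$. If $t<\infty$, let $Q$ consist of the columns of $t\,\Pi_VA$ in $S$, and note that $t\sigma_j\le Lj/D$. If $t=\infty$, then $\sigma_j=0$ and $\Pi_VA=0$, and we let $Q=0$. In both cases every narrow codeword $\hat x$ satisfies

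$$\Pi_V\hat x\in Q[-1,1]^m,\qquad\text{where}\quad\|Q\|\le2L\sqrt{j/D}\le\min\left\{2L,\ 6L\sqrt{m/D}\right\}.\tag{8}$$

*Case 1: $L_*=L_2$.* The function $\ln(ez)/z$ decreases for $z\ge1$. Hence $\ln\frac{em}{r+1}\ge\frac mD\lambda$, and

$$\min\left\{1,\sqrt{\frac{\ln(em/(r+1))}{r+1}}\right\}\ge\omega\sqrt{m/D}.$$

We claim that some unit vector $u\in V$ satisfies

$$\|Q^\top u\|_1\le\frac{\|Q\|}{c_G\,\omega\sqrt{m/D}}\le\frac{6L}{c_G\,\omega}\le\frac{a\sqrt k}2.\tag{9}$$

If $Q^\top$ has a nonzero kernel, take $u$ in it. Otherwise $Q^\top V$ has codimension $r$ in $\mathbb R^m$, and Lemma A.2 with $n=r+1$ gives the first inequality. The second is (8), and the third uses $L\le c_1\omega\sqrt k$.

By (8) and (9), every narrow codeword has $|\langle\hat x,u\rangle|\le a\sqrt k/2$. By Lemma A.3(iii), $|\langle x,u\rangle|\ge a\sqrt k$ with probability at least $e^{-k/4}$. On that event, every narrow codeword is at distance at least $a\sqrt k/2$ from $x$. This exceeds $\beta\sqrt D$, because $L\le c_1N\sqrt{k/D}$ gives $\beta\sqrt D\le c_1\sqrt k$. Thus (7) holds.

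*Case 2: $L_*=L_1$.* Now $B\ge256L^2$ and $\lambda\ge256L^2$. Write $x=\sqrt D\,g/\|g\|$ with $g$ standard Gaussian in $\mathbb R^D$. Markov's inequality gives $\mathbb P\{\|g\|>2\sqrt D\}\le1/4$. If $\|g\|\le2\sqrt D$ and a narrow codeword covers $x$, then (8) gives

$$\mathrm{dist}\big(\Pi_Vg,\ 2Q[-1,1]^m\big)\le2\beta\sqrt D.\tag{10}$$

We apply Lemma 3.3 to $2Q$ with $\kappa=4L$. Integrating the Gaussian density over $4L\le|z|\le4L+1$ gives $p\ge e^{-13L^2}$. Also $m>D/(8L)\ge De^{-3L^2}$. Consequently,

$$p^3m/32\ \ge\ De^{-46L^2}\ \ge\ 4L^24^{-B}D\ \ge\ (2\beta\sqrt D)^2,$$

so (10) has probability at most $(4/p)^re^{-pm/4}$. Moreover,

$$pm/4\ge\tfrac14(r+1)e^{\lambda-1-16L^2}\ge(r+1)e^{200L^2},\qquad r\ln(4/p)\le15L^2r.$$

Thus (10) has probability less than $1/12$. With probability at least $1-1/4-1/12=2/3>e^{-k/4}$, no narrow codeword covers $x$. This proves (7), and hence (6).

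**From distance to inner products.** Draw $o$ and $q$ independently and uniformly from the unit sphere. Let $\hat o=s(Ay+w)$ be the encoder's codeword. The set of codewords is closed under scaling, so (6) gives $\|\hat o-o\|>\beta$ with probability at least $\frac12e^{-k/4}$. The query is independent of $\hat o-o$. Applying Lemma A.3(iii) to $\sqrt D\,q$ gives

$$\mathbb P\left\{|\langle\hat o-o,q\rangle|\ge a\beta\sqrt{k/D}\right\}\ge\tfrac12e^{-k/2}>e^{-k}.$$

By averaging, the same holds for some fixed pair $o,q$, over the randomness of the quantizer alone. Finally, $\beta\ge c_1c_2\eta/3$ by (5). ∎

## D The Proof of Lemma 3.4

For $0\le m<D$, let $\omega_m=\min\{1,\sqrt{\ln(eD/(m+1))/(m+1)}\}$, so that $\omega=\omega_r$. We first analyze one stage.

**Lemma D.1.** There is a matrix $G_m\in\mathbb R^{D\times m}$ with the following property. For every $v$ with $\|v\|\le1$, one can compute in $O(D(m+1))$ operations a vector $b\in\{0,1\}^m$ and a decomposition

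$$v-G_mb=v'+u,\qquad\|v'\|\le1/4,\qquad\|u\|_\infty\le C_1\omega_m.$$

For $m=0$ one can take $v'=0$.

*Proof.* Let $n=\lfloor c_3/\omega_m^2\rfloor$ for a small constant $c_3<1$. If $n=0$, which includes the case $m=0$, then $\omega_m>\sqrt{c_3}$. We take $b=0$, $v'=0$ and $u=v$.

Suppose $n\ge1$. Then $n\le c_3(m+1)/\ell$, where $\ell=\ln(eD/(m+1))\ge1$. In particular $m+1\ge1/c_3$. Let $G_m$ have columns $\sqrt{2\pi}\,g_i/m$, for independent standard Gaussian vectors $g_1,\dots,g_m$.

Round each coordinate of $v$ toward zero to a multiple of $1/\sqrt n$, and call the result $z$. Then $\|z\|\le1$ and $\|v-z\|_\infty\le1/\sqrt n$. The integer vector $\sqrt n\,z$ has $\ell_1$-norm at most $n$. So there are at most $2^n\binom{D+n}n\le(4eD/n)^n$ possible values of $z$.

If $z=0$, put $b=0$. Otherwise put

$$b_i=\mathbf 1\left\{\langle g_i,z/\|z\|\rangle>\tau\right\},\qquad\tau=\sqrt{2\ln(1/\|z\|)}.$$

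Then $\mathbb E[b_ig_i]=\frac{e^{-\tau^2/2}}{\sqrt{2\pi}}\frac z{\|z\|}=\frac z{\sqrt{2\pi}}$, so $\mathbb E[G_mb]=z$.

For a fixed unit vector $h$, the variables $b_i\langle g_i,h\rangle$ are independent. They are bounded in magnitude by $|\langle g_i,h\rangle|$, so they are sub-Gaussian with an absolute constant. Hoeffding's inequality [22, Theorem 2.6.2] gives

$$\mathbb P\{|\langle z-G_mb,h\rangle|>1/8\}\le2e^{-c_4m}.$$

For every set of $n$ coordinates, take a $1/2$-net of size at most $5^n$ of the unit vectors supported on it. These nets contain at most $(5eD/n)^n$ vectors in total. A union bound over $z$ and $h$ has failure probability at most $2(5eD/n)^{2n}e^{-c_4m}$. Since $n\ln(5eD/n)$ increases for $n\le D$,

$$n\ln\frac{5eD}n\le\frac{c_3(m+1)}\ell\left(\ell+\ln\frac{5\ell}{c_3}\right)\le c_3(m+1)\left(2+\ln\frac5{c_3}\right).$$

For small $c_3$, the failure probability is therefore at most $e^{-c_4m/2}$.

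Outside this event, for every $z$, any $n$ coordinates of $z-G_mb$ have norm at most $1/4$. Let $v'$ keep the $n$ coordinates of largest magnitude. Every other coordinate has magnitude at most $1/(4\sqrt n)$. Hence $u=v-G_mb-v'$ satisfies $\|u\|_\infty\le5/(4\sqrt n)\le C_1\omega_m$.

The computation consists of two matrix–vector products, a linear-time selection and $O(D)$ further operations. We count a logarithm or a square root as one operation. ∎

*Proof of Lemma 3.4.* Let $m_i=\lfloor r/2^i\rfloor$ for $i=1,2,\dots$, ending with the first $m_i=0$. Then $\sum_im_i\le r$. The ratio $\xi=(r+1)/(m_i+1)$ lies in $[1,2^i]$, and $\ln\frac{eD}{m_i+1}=\lambda+\ln\xi\le\xi\lambda$. Thus $\omega_{m_i}\le2^i\omega$.

Given $v_1$ with $\|v_1\|\le1$, apply Lemma D.1 successively to $4^{i-1}v_i$ with $m=m_i$. After rescaling, this gives

$$v_i-4^{1-i}G_{m_i}b^{(i)}=v_{i+1}+u_i,\qquad\|v_{i+1}\|\le4^{-i},\qquad\|u_i\|_\infty\le4^{1-i}2^iC_1\omega.$$

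The last remainder is zero. Let $G'$ consist of the blocks $4^{1-i}G_{m_i}$, padded with zero columns. Let $b$ be the concatenation of the $b^{(i)}$, padded with zeros. Summing over $i$ gives $\|v_1-G'b\|_\infty\le4C_1\omega$.

The lemma follows with $c_0=1/(8C_1)$ and $G=(c_0/\omega)G'$, by taking $v_1=\omega v/c_0$. The total cost is $O(D(r+1))$. The stages that use randomness have distinct sizes $m_i\ge1/c_3-1$, so their failure probabilities sum to at most $0.01$ for small $c_3$. ∎

## E The Proof of Theorem 3.5(b)

The vector $x=\sqrt D\,P^{-1}o$ is uniform on the sphere of radius $\sqrt D$. For $\ell>0$, the function $f_\ell(x)=\mathrm{dist}(x,[-\ell,\ell]^D)$ is 1-Lipschitz. By Lemma A.3(i),

$$\mathbb Ef_\ell(x)^2=D\int_0^\infty2\tau\,\mathbb P\{|x_1|>\ell+\tau\}\,d\tau\le4De^{-\ell^2/2}.$$

By Lemma A.3(ii), with probability at least $1-\delta/4$,

$$f_\ell(x)\le2\sqrt D\,e^{-\ell^2/4}+C_2\sqrt k.\tag{11}$$

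Assume that (11) holds for $\ell=2\sqrt B$ and for $\ell=\sqrt{2\lambda}$, and that $\|x\|_1>e^{-3}D$. By Lemma A.3(v), these three events hold together with probability at least $1-3\delta/4$. We examine the three candidates of Algorithm 1.

The cosine between $z_0$ and $x$ is $\|x\|_1/D>e^{-3}$.

For $z_1$, adding the clipping and rounding errors gives

$$\frac{\|x-2\sqrt B\,z_1\|}{\sqrt D}\le2e^{-B}+C_2\sqrt{k/D}+\frac{2\sqrt B}N.\tag{12}$$

For $z_2$, we have $\|v/\rho\|\le c_0/\omega$, so Lemma 3.4 applies and

$$\|x/\rho-Gb\|_\infty\le\|x-v\|_\infty/\rho+\|v/\rho-Gb\|_\infty\le1.$$

Thus nothing is clipped in step 4. By (11), $\|v\|\le2\sqrt{r+1}+C_2\sqrt k$. Since $\omega\sqrt{r+1}\le\sqrt\lambda$, we obtain

$$\frac{\|x-\rho z_2\|}{\sqrt D}\le\frac\rho N\le\frac{C_3(\sqrt\lambda+\omega\sqrt k)}N.\tag{13}$$

Let $\theta$ be the angle between $x$ and the selected $z$. The smaller of the bounds (12) and (13) is at most $C_4\eta$. If $C_4\eta\le1/2$, then $\theta$ is acute and $\sin\theta\le C_4\eta$, so $\tan\theta\le2C_4\eta$. Otherwise $z_0$ gives $\tan\theta\le e^3\le2e^3C_4\eta$. In both cases,

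$$\tan\theta\le2e^3C_4\eta.\tag{14}$$

Finally, condition on $x$, which fixes $z$, $s$ and $\theta$. The choice of $s$ gives $\langle sPz,o\rangle=1$. The conditional law of $P$ is invariant under left multiplication by orthogonal maps that fix $o$. Hence

$$sPz=o+(\tan\theta)\,\zeta,$$

where $\zeta$ is a uniform unit vector in $o^\perp$. The estimation error is $(\tan\theta)\langle\zeta,q\rangle$.

This error has conditional mean zero. It is also bounded, because $z_0$ always ensures $\cos\theta\ge1/\sqrt D$. So the estimate is unbiased. By Lemma A.3(i) in dimension $D-1$, we have $|\langle\zeta,q\rangle|\le\sqrt{2\ln(8/\delta)/(D-1)}$ with probability at least $1-\delta/4$. Together with (14), this proves $\epsilon_\delta\le C\eta\sqrt{k/D}$.

When $r=0$, all three candidates lie in $\mathcal Y$. The extended RaBitQ maximizes the cosine over $\mathcal Y$, so its angle is at most $\theta$, and the same argument applies to it. ∎
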